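# False Fiber Directions in Single-Shell Diffusion MRI

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion MRI infers the directions of white matter fibers from water diffusion, often at a single $b$-value. Wong, Lee, Paul and Peng showed that the directions in the axially symmetric multi-tensor model are identifiable in this setting. This paper asks how closely a model with a *false* direction can imitate a fixed true signal, and gives three results for tensors of bounded anisotropy. First, suppose that every fitted fiber has a share of at least $p$ of the total weight, and that one is off by an angle of at least $\theta$. The smallest possible signal error is then $(\theta p)^{\Theta(1/\sqrt p)}$, uniformly in small $\theta$ and $p$. Second, suppose the voxel has one true fiber, $p$ is small and fixed, and data are taken along random gradient directions with Rician noise. Excluding a false direction takes of order $\theta^{-4}$, $\theta^{-6}$ or $\theta^{-8}$ measurements when up to three, five or seven fibers may be fitted. Lastly, for one true fiber and bounded diffusivities, also measuring at twice the $b$-value raises the signal error to at least a constant times $p\theta^2$.

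## 1. Introduction

Diffusion magnetic resonance imaging (dMRI) records, at each voxel, the signal lost to water diffusion along a set of gradient directions. Fiber directions are estimated from these signals and then joined into tracts. A tracking algorithm may follow any direction it is given, so a false direction can produce a connection that does not exist.

Crossing fibers are commonly described by the multi-tensor model of Tuch et al. (2002). Its tensors are not identifiable from one $b$-value, or shell, which led Scherrer and Warfield (2010) to recommend several. Wong et al. (2014) reparametrized the model, leaving each fiber its own anisotropy, and proved that the directions are identifiable for any finite number of fibers. They concluded that no special acquisition is needed when only directions matter. On the other hand, continuous fiber dispersion is known to be confounded with microscopic anisotropy (see, e.g., Cottaar et al., 2020). It is therefore natural to ask what a single shell costs when there are finitely many fibers, none of them negligible.

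The closest theory concerns over-fitted mixtures. Ho and Nguyen (2016) showed that a differential equation satisfied by the kernel can slow estimation below the usual rate of Chen (1995). Zhang and Zhang (2026) determined the resulting exponent for location-scale Gaussian mixtures. Le et al. (2026) showed that such equations destroy the identifiability of infinite mixtures. The rate results fix the number of components and any lower bound on their weights. We treat the passage from few components to many, with bounds that are uniform in both the weights and the size of the error. To our knowledge, neither these bounds nor the exact exponents below were known for the multi-tensor model.

The main argument has three steps.

**Step 1:** We observe that the signal of one fiber solves an elliptic equation in the fiber's parameters. Fibers then behave like point charges whose field is seen only from far away.

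**Step 2:** We replace a true fiber by a small cage of false fibers placed on a spherical design. The link between designs and Faraday cages is due to Korevaar and Meyers (1993).

**Step 3:** We show that no arrangement of fibers does essentially better. An empty ball is brought into contact with a false fiber. Positivity forces a field inside the ball, and unique continuation carries this field to the data.

Section 2 describes the model. Section 3 states the single-shell results and Section 4 treats a second shell. Section 5 discusses the scope of the results. The longer proofs are in the Supplemental Material that follows.

## 2. Tensor models

Normalize the non-diffusion-weighted intensity to one. Along a unit vector $u$, the noiseless multi-tensor signal is $\sum_j p_j\exp(-b\,u^\top D_ju)$, where $p_j>0$ and $\sum_jp_j=1$. We take axially symmetric tensors $D_j=\alpha_j\mathbf m_j\mathbf m_j^\top+\xi_jI$, with unit directions $\mathbf m_j$ and $\alpha_j,\xi_j>0$. Put $\tau_j=p_je^{-b\xi_j}$ and $w_j=\sqrt{b\alpha_j}\,\mathbf m_j$. The model of Wong et al. (2014) becomes
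$$
\bar S_G(u)=\sum_j\tau_j\exp\{-(u\cdot w_j)^2\}.\tag{1}
$$

Fix $R>0$. A *configuration* $G$ is a finite list of fibers $(\tau_j,w_j)$ with $\tau_j>0$, $\sum_j\tau_j<1$ and $0<|w_j|\le R$. The sign of $w_j$ is immaterial. The *share* of fiber $j$ is $\tau_j/\sum_k\tau_k$. Every configuration comes from a multi-tensor model with equal $\xi_j$, and in that model the shares are the volume fractions $p_j$.

Write
$$
\varphi_u(w)=\exp\{|w|^2/2-(u\cdot w)^2\},\qquad V(w)=1+|w|^2,\qquad H=-\Delta+V .
$$
Since $|u|=1$, the function $K(w)=e^{-(u\cdot w)^2}$ satisfies $\Delta K+2w\cdot\nabla K+2K=0$. Equivalently,
$$
H\varphi_u=0\quad\text{for every gradient direction }u.\tag{2}
$$

Integrals over the unit sphere use the uniform probability measure, and $\|\cdot\|$ is the corresponding $L^2$ norm.

## 3. Voxel-wise detection of false directions

Fix a true configuration $G_0$ whose fibers satisfy $|w|<R$. Let $\mathcal A(\theta,p)$ be the set of configurations in which every share is at least $p$ and some direction makes an angle of at least $\theta$ with every direction of $G_0$. Angles are acute angles between lines. Define
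$$
\omega(\theta,p)=\inf_{G\in\mathcal A(\theta,p)}\|\bar S_G-\bar S_{G_0}\| .
$$

### 3.1. Stability of the multi-tensor model

**Theorem 1.** *There are positive constants $c,C,\theta_0,p_0$, depending only on $G_0$ and $R$, such that for all $0<\theta\le\theta_0$ and $0<p\le p_0$,*
$$
(\theta p)^{C/\sqrt p}\le\omega(\theta,p)\le(\theta p)^{c/\sqrt p}.
$$
*The upper bound also holds with the supremum norm in place of $\|\cdot\|$.*

The proof is in Sections S1 and S2. The lower bound requires no separation between the fibers of $G$. The last assertion shows that no choice of gradient directions avoids the upper bound.

### 3.2. Number of measurements

Let $u_1,\dots,u_m$ be independent and uniform on the sphere. Given these, we observe independent signals $S_i\sim\mathrm{Rician}(\bar S_G(u_i),\sigma)$, with $\sigma>0$ fixed and known. Let $m^*(\theta,p)$ be the least $m$ for which some test of $G_0$ against $\mathcal A(\theta,p)$ has all error probabilities at most $1/4$.

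**Corollary 1.** *Uniformly in sufficiently small $\theta$ and $p$, with constants depending on $G_0$, $R$ and $\sigma$,*
$$
\log m^*(\theta,p)\asymp p^{-1/2}\log\frac1{\theta p}.
$$

The proof is in Section S4. At a fixed small angle, the smallest share bound $p$ that $m$ measurements can handle is therefore of order $(\log\log m/\log m)^2$.

### 3.3. Bounding the number of tensor components

In practice the number of fibers is capped. Define $\omega_J$ and $m_J^*$ as above, using only the members of $\mathcal A(\theta,p)$ with at most $J$ fibers.

**Theorem 2.** *Let $G_0$ have one fiber, fix $p$, and let $\theta\to0$.*

*(a) If $2\le J\le7$ and $0<p<1/J$, then $\omega_J\asymp\theta^{\beta}$ and $m_J^*\asymp\theta^{-2\beta}$, where $\beta=\lfloor J/2\rfloor+1$.*

*(b) Without a cap, $\omega\asymp\theta^\beta$ and $m^*\asymp\theta^{-2\beta}$ in each of the following ranges.*

| Range of $p$ | $\beta$ | Cage attaining the rate |
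|---|---|---|
| $(1/4,\,1/2)$ | 2 | pair |
| $(1/6,\,1/4)$ | 3 | tetrahedron |
| $(1/9,\,1/6)$ | 4 | octahedron |
| $(1/16,\,1/12)$ | 6 | icosahedron |

The proof is in Sections S3 and S4. Wong et al. (2014) use the cap $J=4$. This is the first cap at which the angular resolution worsens from $m^{-1/4}$ to $m^{-1/6}$.

## 4. Adding a second shell

The dependence of the signal on $b$ measures the heterogeneity of a voxel, as is familiar from kurtosis imaging (Jensen et al., 2005). This observation exposes every cage around a single fiber.

**Proposition 1.** *Let the truth be one tensor $D_0$, and consider multi-tensor models in $\mathcal A(\theta,p)$ whose eigenvalues are at most $L$. Let $E_b$ and $E_{2b}$ be their signal errors at $b$ and $2b$. Then*
$$
\|E_b\|+\|E_{2b}\|\ge c\,p\,\theta^2,
$$
*where $c>0$ depends only on $D_0$, $b$ and $L$.*

*Proof.* Put $X_j=\exp(-b\,u^\top D_ju)$. Since $\sum_jp_j=1$,
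$$
E_{2b}-2X_0E_b=\sum_jp_j(X_j-X_0)^2 .
$$
A fiber at angle at least $\theta$ has $p_j\ge e^{-bL}p$. The leading eigenvalue of $D_0$ is simple, so this fiber also has $|D_j-D_0|\ge c\theta$ in matrix norm. Hence $\|X_j-X_0\|\ge c\theta$. Now integrate the identity over $u$. ∎

## 5. Discussion

One shell identifies the directions, but it can separate them from false directions very weakly. Around a single true fiber, the separation is exponentially small in $p^{-1/2}\log(1/p)$ with one shell and at least linear in $p$ with two. A second shell is thus valuable even when the tensors are of no interest. Pooling $n$ identical voxels only multiplies the information by $n$.

These are worst-case statements. A parsimonious rule such as BIC may well select $G_0$ when $G_0$ is true. With too few measurements, it will then also select a fit near $G_0$ when a cage is true.

Our constants depend on $G_0$ and are not explicit, so they give no numerical threshold for a clinical protocol. We have not determined the best constant in the exponent of Theorem 1, or the exponents for $J\ge8$ with arbitrarily small fixed shares.

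## Supplemental Material

Throughout, $E=\bar S_G-\bar S_{G_0}$ and $P_l$ is the Legendre polynomial of degree $l$. The constants $c,C$ may change from line to line. In S1 and S2 they depend only on $G_0$ and $R$ unless stated otherwise.

### S1. Upper bound in Theorem 1

Choose a fiber $(\tau_0,w_0)$ of $G_0$ and a small $\delta>0$. For continuous $q$ on the unit sphere, solve $\Delta f=\delta^2V(w_0+\delta x)f$ in the unit ball with boundary values $q$, and put $\Lambda(q)=f(0)$. The maximum principle gives $|\Lambda(q)|\le\sup|q|$. By (2),
$$
\Lambda\big(\varphi_u(w_0+\delta\,\cdot)\big)=\varphi_u(w_0).
$$

The Green function of this problem with pole $0$ is at most $(|x|^{-1}-1)/4\pi$. Let $Y$ be a spherical harmonic of degree $l$. Comparing $f$ with the harmonic extension of $Y$ gives
$$
\Big|\Lambda(Y)-\int Y\Big|\le C\delta^2\|Y\|\int_0^1(r^{-1}-1)r^{l+2}\,dr\le\frac{C\delta^2\|Y\|}{(l+1)^2}.
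$$
On harmonics of degree $l$, the functional $\Lambda-\int$ is thus represented by a harmonic of supremum norm at most $C\delta^2(l+1)^{-3/2}$. Summing over $l\le t$ gives a polynomial $W_t$ of degree at most $t$ such that, uniformly in $t$,
$$
\sup|W_t-1|\le C\delta^2,\qquad \Lambda(q)=\int W_tq\quad(\deg q\le t).
$$

Bondarenko, Radchenko and Viazovska (2013) proved that for each $t\ge1$ there are $N\le Ct^2$ unit vectors $x_j$ whose equal-weight average integrates every polynomial of degree at most $2t$ exactly. Put $c_j=W_t(x_j)/N$. Then $\sum_jc_jq(x_j)=\Lambda(q)$ whenever $\deg q\le t$. Form $G$ by replacing $(\tau_0,w_0)$ with the fibers
$$
w_j=w_0+\delta x_j,\qquad\tau_j=\tau_0c_je^{(|w_j|^2-|w_0|^2)/2}.\tag{3}
$$
Then
$$
E(u)=\tau_0e^{-|w_0|^2/2}\Big\{\sum_jc_j\varphi_u(w_j)-\varphi_u(w_0)\Big\}.\tag{4}
$$

For real unit $x$ and complex $z$, we have $|\varphi_u(w_0+zx)|\le Ce^{2|z|^2}$. Apply Cauchy's estimate on $|z|=\sqrt t$. It shows that $\varphi_u(w_0+\delta x)$ differs from its Taylor polynomial of degree $t$ by at most $Ce^{2t}(\delta/\sqrt t)^{t+1}$. Write the last term of (4) through $\Lambda$. The Taylor polynomial cancels, so
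$$
\sup|E|\le(C\delta/\sqrt t)^{t+1}.
$$

Take $\delta=2R\theta$ and $t=\lfloor c/\sqrt p\rfloor$. Since $\tau_j=\tau_0(1+O(\delta))/N$, the list $G$ is a configuration with all shares at least $p$, provided $c$, $\theta_0$ and $p_0$ are small.

For a unit vector $e\perp w_0$, the average of $(e\cdot x_j)^2$ is $1/3$. Some $w_j$ therefore makes an angle between $\theta$ and $C\theta$ with $w_0$. For small $\theta_0$ it is farther still from every other true direction, so $G\in\mathcal A(\theta,p)$. Finally, for small $\theta_0$,
$$
\sup|E|\le(\theta/t)^{t/2}\le(\theta p)^{t/4}.\qquad∎
$$

### S2. Lower bound in Theorem 1

Let $G$ have all shares at least $p$, where $0<p\le1$. Call its points $\pm w_j$ *sources*, and let $Z$ be the corresponding set of points for $G_0$. Put
$$
\rho=\max_j\operatorname{dist}(w_j,Z),\qquad t=\lceil C_1/\sqrt p\,\rceil,
$$
where $C_1$ is a large constant. We prove
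$$
\|E\|\ge(c\rho/t)^{Ct}.\tag{5}
$$
This suffices, since $\rho\ge c\theta$ on $\mathcal A(\theta,p)$. We may assume $\rho>0$. We may also assume $\sum_j\tau_j\ge\frac12\min_u\bar S_{G_0}(u)$, since otherwise $\|E\|\ge c$.

Let $\nu$ be the measure $\frac12\sum_j\tau_je^{-|w_j|^2/2}(\delta_{w_j}+\delta_{-w_j})$ minus the same expression for $G_0$. Then $E(u)=\int\varphi_u\,d\nu$. Each source contributes mass at least $cp$, and each of the two parts has total mass at most one.

Let $\Gamma$ be the Green function of $H$ on $\mathbb R^3$. It is symmetric and orthogonally invariant, and $0<\Gamma(w,w')\le1/(4\pi|w-w'|)$. Define the potential
$$
U(w)=\int\Gamma(w,w')\,d\nu(w').
$$
It is even and vanishes at infinity. Off the support of $\nu$ it solves $HU=0$, so $|U|$ is subharmonic there.

#### S2.1. From the potential to the signal

We use the three-ball inequality (see Alessandrini et al., 2009). For fixed $r$, and for balls in a fixed bounded region, there are $C$ and $\epsilon\in(0,1)$ such that every solution of $Hf=0$ on $B(z,3r)$ satisfies
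$$
\sup_{B(z,2r)}|f|\le C\Big(\sup_{B(z,r)}|f|\Big)^{\epsilon}\Big(\sup_{B(z,3r)}|f|\Big)^{1-\epsilon}.
$$

**Lemma 1.** *Let a path of length at most $L$ join the sphere $|w|=7R$ to a point $z$. Suppose that its open $\eta$-neighborhood misses the support of $\nu$, where $0<\eta\le R$. Suppose also that $|U|\le M$ on this neighborhood and on the sphere $|w|=2R$. If $|U(z)|\ge e^{-s}M$ with $s\ge1$, then*
$$
\|E\|\ge(Cs)^{-Cs}M,
$$
*where $C$ depends only on $R$, $L$ and $\eta$.*

*Proof.* Apply the three-ball inequality with $r=\eta/3$ a bounded number of times along the path. This gives $\sup_{|w|\ge6R}|U|\ge e^{-Cs}M$. By subharmonicity,
$$
\|U(4R\,\cdot)\|\ge e^{-Cs}M.\tag{6}
$$

Let $Y$ be a spherical harmonic of degree $l$. For $r>R$, the coefficient $a(r)=\langle U(r\,\cdot),Y\rangle$ tends to zero at infinity and solves
$$
a''+2a'/r-l(l+1)a/r^2=(1+r^2)a.\tag{7}
$$
Comparison with $r^{-l-1}$ gives $|a(4R)|\le2^{-l-1}|a(2R)|$. For odd $l$ the coefficient is zero.

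For even $l$, the Funk–Hecke formula gives $\int\varphi_u(w)Y(u)\,du=f_l(|w|)Y(w/|w|)$, where
$$
f_l(r)=\tfrac12e^{r^2/2}\int_{-1}^1e^{-r^2x^2}P_l(x)\,dx
=\frac{(-1)^{l/2}\,l!}{(l/2)!\,(2l+1)!!}\,r^l+O(r^{l+2}).
$$
This function solves (7). Hence $g=f_l/r^l$ satisfies $(r^{2l+2}g')'=r^{2l+2}(1+r^2)g$, and $|g|$ increases. It follows that $|f_l(R)|\ge(C(l+1))^{-l}$.

Similarly, $\int\Gamma(4Rv,w)Y(v)\,dv=\psi_l(|w|)Y(w/|w|)$ for $|w|<4R$. Here $\psi_l$ solves (7), is bounded at zero, and has $|\psi_l(R)|\le C$. Therefore $\psi_l=k_lf_l$ with $|k_l|\le C(C(l+1))^l$. Integrating against $\nu$ gives $a(4R)=k_l\langle E,Y\rangle$.

Use this identity for degrees up to $n$ and the decay bound for higher degrees. Parseval's identity gives
$$
\|U(4R\,\cdot)\|\le(Cn)^n\|E\|+2^{-n}M\qquad(n\ge1).
$$
Take $n$ to be a large constant times $s$ and compare with (6). ∎

#### S2.2. An empty ball that touches a source

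**Lemma 2.** *There is a constant $\kappa\in(0,1/2)$ with the following property. Let $|a|\le8R$ and $0<r\le R$. Suppose that the open ball $B(a,r)$ contains no source, that a source $y$ lies on its boundary, and that $B(a,2r)$ misses $Z$. Then*
$$
\sup_{B(a,(1-\kappa)r)}|U|\ge C^{-t}/r .
$$

*Proof.* **A peaked solution.** Put $v_0=(y-a)/r$. We use the squared reproducing kernel of Delsarte, Goethals and Seidel (1977),
$$
F(v)=(t+1)^{-2}\Big\{\sum_{l\le t}(2l+1)P_l(v\cdot v_0)\Big\}^2 .\tag{8}
$$
It is nonnegative, has degree $2t$ and mean one, and has maximum $F(v_0)=(t+1)^2$.

Let $\phi$ be the bounded solution of $H\phi=0$ outside $B(a,r)$ with $\phi(a+rv)=F(v)$. It is nonnegative and subharmonic, and it tends to zero at infinity because $V\ge1$. The exterior Poisson formula then gives $\phi\le3$ outside $B(a,2r)$. For large $C_1$,
$$
\int\phi\,d\nu\ge cp(t+1)^2-3\ge1.\tag{9}
$$

**Continuation into the ball.** Put $x=w-a$ and $V_0=1+|a|^2+|x|^2$, so that $V=V_0+2a\cdot x$. There is $\gamma\in[1/2,1)$, depending only on $R$, with $|2a\cdot x|\le\gamma V_0$.

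Starting from $\phi_{-1}=0$, let $\phi_k$ be the bounded solution on $|x|>r$ of
$$
(-\Delta+V_0)\phi_k=-2(a\cdot x)\phi_{k-1},
$$
with boundary values $F$ for $k=0$ and zero for $k\ge1$. These solutions are obtained by exhaustion with annuli, and the maximum principle gives $\sup|\phi_k|\le\gamma^k(t+1)^2$. Hence $\phi=\sum_k\phi_k$.

Since $V_0$ is radial, the function $g_k(s)=\phi_k(a+re^s\,\cdot)$ on the sphere has degree less than $n_k=2t+k+1$. It solves the finite-dimensional linear system
$$
g_k''+g_k'=-\Delta_{S^2}g_k+|x|^2\{V_0g_k+2(a\cdot x)g_{k-1}\}.\tag{10}
$$
We use this system to continue $g_k$ to all $s\in[-1,1]$.

Put $N_k=n_k\|g_k\|+\|g_k'\|$. On $[0,1]$, both $\|g_k\|$ and $\|(e^sg_k')'\|$ are at most $Cn_k^2t^2\gamma^k$. The same bound follows for $\|g_k'(0)\|$, and so $N_k(0)\le Ct^4\gamma^{k/2}$. Equation (10) also gives $|N_k'|\le Cn_kN_k+CN_{k-1}$ almost everywhere on $[-1,1]$. By induction on $k$ and Gronwall's comparison, for a large constant $C_2$,
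$$
N_k(s)\le Ct^4\gamma^{k/2}e^{C_2n_k|s|}.
$$

Fix $s_0\in(0,1)$ with $\gamma^{1/2}e^{C_2s_0}<1$, and put $3\kappa=1-e^{-s_0}$. The series $\sum_k\phi_k$ continues $\phi$ as a solution on $|x|>(1-3\kappa)r$. On the added spheres its $L^2$ norm is at most $C^t$.

**Conclusion.** Let $\chi$ be a smooth radial cutoff equal to zero for $|x|\le(1-2\kappa)r$ and to one for $|x|\ge(1-\kappa)r$. By interior estimates, $H(\chi\phi)$ has $L^1$ norm at most $C^tr$. It is supported in $|x|\le(1-\kappa)r$. Since $\chi\phi$ vanishes at infinity, it is the Green potential of $H(\chi\phi)$. Thus (9) gives
$$
1\le\int\chi\phi\,d\nu=\int U\,H(\chi\phi)\,dw\le C^tr\sup_{B(a,(1-\kappa)r)}|U|.\qquad∎
$$

#### S2.3. Proof of (5)

Let $10d$ be the smaller of $R$ and the least distance between distinct points of $Z$.

**Case 1: $\rho\ge d/2$.** Join the sphere $|w|=7R$ to a source at distance $\rho$ from $Z$, by a path of bounded length that stays at least $d/2$ from $Z$. A radial segment with detours around the disjoint balls $B(z,d/2)$, $z\in Z$, will do.

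Move the center of a ball of radius $r=d/4$ along this path until the ball first touches a source. Lemma 2 gives a point in the concentric ball of radius $(1-\kappa)r$ where $|U|\ge C^{-t}$. Join this point to the center and follow the path back. The resulting route stays at least $\kappa r$ from the support of $\nu$. Lemma 1, with $\eta=\kappa r/2$ and $M$ a constant, gives $\|E\|\ge(Ct)^{-Ct}$. This implies (5), since $\rho\le2R$.

**Case 2: $\rho<d/2$.** For $r>\rho$, put
$$
M(r)=\sup\{|U(w)|:\operatorname{dist}(w,Z)\ge r\}.
$$
This supremum is attained at distance exactly $r$ from $Z$, and $M(r)\le C/(r-\rho)$.

Choose a source $y$ and a point $z_0\in Z$ with $|y-z_0|=\rho$. Apply Lemma 2 to the ball of radius $\rho$ centered at $2y-z_0$. With $\lambda=(1+\kappa)^{1/4}$, it gives
$$
M(\lambda^4\rho)\ge C^{-t}/\rho.\tag{11}
$$

To pass from scale $\rho$ to scale $d$ we use the classical Carleman inequality with power weights. Let $z\in Z$ and $x=w-z$. For smooth $f$ compactly supported in $0<|x|<5d$, and for all integers $s\ge C$,
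$$
\big\||x|^{s-1}f\big\|_{L^2(\mathbb R^3)}\le\big\||x|^{s+1}Hf\big\|_{L^2(\mathbb R^3)}.\tag{12}
$$
To verify this, expand $|x|^{s+1/2}f$ in spherical harmonics and take its Fourier transform in $\log|x|$. The operator $|x|^2\Delta$ becomes multiplication by $(i\zeta-s)^2-(l+\frac12)^2$, with $\zeta$ real. This has modulus at least $s/2$. Hence (12) holds with $(2/s)\Delta$ in place of $H$, and the bounded term $|x|^2V$ is absorbed for large $s$.

Fix $r\in[\lambda^4\rho,d]$, and choose $z\in Z$ at distance $r$ from a point attaining $M(r)$. Apply (12) to $\chi U$, where $\chi=1$ on $\lambda^2\rho\le|x|\le3d$ and $\chi$ is supported in $\lambda\rho\le|x|\le4d$. Interior estimates bound $|H(\chi U)|$ by $C\rho^{-3}$ on the inner transition shell and by $CM(2d)$ on the outer one. On the left of (12), use the submean inequality in the ball of radius $(1-1/\lambda)r$ about the maximizing point. The result is
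$$
(r/\lambda)^sr^{1/2}M(r)\le C\big\{(\lambda^2\rho)^s\rho^{-1/2}+(4d)^sM(2d)\big\},\tag{13}
$$
with $C$ independent of $s$.

First take $r=\lambda^4\rho$. By (11), the left side of (13) is at least $\lambda^sC^{-t}$ times the first term in braces. Choose $s$ to be a large integer multiple of $t$. The second term in braces must then exceed the first, so $M(2d)\ge(c\rho)^s$.

Next take $r=d$, with the same $s$. This gives $M(d)\le C^sM(2d)$.

Finally, apply Lemma 1 at a point attaining $M(2d)$. Use $M=M(d)$, $\eta=d$, and a path of bounded length that stays at least $2d$ from $Z$. We obtain $\|E\|\ge(Cs)^{-Cs}(c\rho)^s$, which gives (5). ∎

### S3. Signal bounds in Theorem 2

Here $G_0=\{(\tau_0,w_0)\}$, and constants may also depend on $p$. Call a finitely supported probability measure $\mu\ne\delta_0$ on $\mathbb R^3$ a *rule of degree $t$* if $\int h\,d\mu=h(0)$ for every harmonic polynomial $h$ of degree at most $t$.

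**Lemma 3.** *(a) Rules of degrees $2,3,4$ have at least $4,6,8$ atoms, respectively.*

*(b) In rules of degrees $2,3,4,6$, an atom farthest from the origin has mass at most $1/4,\,1/6,\,1/9,\,1/16$, respectively.*

*Proof.* (b) Scale so that the atom is a unit vector $v_0$. Take (8) with $t=1,2,3$, or take $F(v)=3(1+v\cdot v_0)(v\cdot v_0)^2$. The harmonic extension of $F$ is nonnegative in the unit ball and equals one at the origin. So the mass at $v_0$ is at most $1/F(v_0)$.

(a) A rule of degree at least two has mean zero, and its covariance is a positive multiple of $I$. Its support is therefore not coplanar, which settles degree two.

The Laplacian maps polynomials of degree at most $t$ onto those of degree at most $t-2$. Hence a rule of degree $t$ satisfies
$$
\int q\,d\mu=q(0)+\mathcal L(\Delta q)\qquad(\deg q\le t)\tag{14}
$$
for some linear functional $\mathcal L$. Taking $q=|x|^2$ shows that $\mathcal L(1)>0$.

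*Degree three.* Suppose there are at most five atoms, and scale the covariance to $I$. By (14), there is a vector $v$ with
$$
\int x_ix_jx_k\,d\mu=\delta_{ij}v_k+\delta_{ik}v_j+\delta_{jk}v_i .
$$
The orthogonal complement of the affine functions in $L^2(\mu)$ has dimension at most one. Project the entries of $xx^\top$ onto the affine functions. For some scalar function $g$ and fixed matrix $B$, we get on the support
$$
xx^\top-(1+v\cdot x)I-vx^\top-xv^\top=g(x)B .
$$
With $y=x-v$, the matrices $yy^\top$ thus lie on one affine line modulo multiples of $I$.

Any three atoms can now be labeled so that
$$
sy_1y_1^\top+(1-s)y_2y_2^\top-y_3y_3^\top=kI
$$
for some $s\in[0,1]$ and $k\in\mathbb R$. A vector orthogonal to $y_1$ and $y_2$ shows $k\le0$, and one orthogonal to $y_3$ shows $k\ge0$. So $k=0$, and $y_3$ lies in the span of $y_1,y_2$. Every three of the vectors $y$ are therefore dependent. The support is then coplanar, a contradiction.

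*Degree four.* Choose orthogonal coordinates $y=(y_1,y_2,y_3)$, with shifted origin, such that $\mathcal L(y_i)=0$ and $\mathcal L(y_iy_j)=\lambda_i\delta_{ij}$. Let $h=k+e\cdot y+y^\top Ay$, with $A$ symmetric and traceless, and suppose that $h$ vanishes at $x=0$. By (14),
$$
\int h^2d\mu=2\mathcal L(1)|e|^2+8Q(A),\qquad Q(A)=\sum_i\lambda_iA_{ii}^2+\sum_{i<j}(\lambda_i+\lambda_j)A_{ij}^2 .
$$
Thus $Q\ge0$ on traceless symmetric matrices.

If $\lambda_1+\lambda_2=0$, the formula shows that $(y_1+iy_2)^2$ is constant on the support. The support then lies on two parallel lines and is coplanar, which is impossible. By symmetry, $\lambda_i+\lambda_j>0$ for all $i\ne j$. The null space of $Q$ therefore consists of diagonal matrices and excludes $\operatorname{diag}(1,-1,0)$. It has dimension at most one.

A harmonic polynomial of degree at most two that vanishes on the support also vanishes at $x=0$. It must then have $e=0$ and $Q(A)=0$. Evaluation on the support thus has rank at least eight on this nine-dimensional space. ∎

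**Lower bounds.** We use a rescaling argument in the manner of Ho and Nguyen (2016). We claim that
$$
\|E\|\ge c\rho^\beta\tag{15}
$$
for all configurations with the stated share bound and cap.

Suppose instead that $\|E\|=o(\rho^\beta)$ along a sequence. Then (5) forces $\rho\to0$, and consequently $\sum_j\tau_j\to\tau_0$. Choose signs so that $w_j=w_0+\rho x_j$ with $\max_j|x_j|=1$. There are at most $1/p$ fibers. Along a subsequence, the points $x_j$ and their shares converge to a probability measure $\mu\neq\delta_0$ whose atoms have mass at least $p$.

Let $\zeta\in\mathbb C^3$ satisfy $\zeta\cdot\zeta=0$, and let $1\le k\le\beta$. The harmonic $(\zeta\cdot u)^{2k}$ is orthogonal to all polynomials of lower degree. For $q$ homogeneous of degree $2k$,
$$
\int q(u)(\zeta\cdot u)^{2k}du=\frac{(2k)!}{(4k+1)!!}\,q(\zeta).
$$
Now
$$
e^{(u\cdot w_0)^2}E(u)=\sum_j\tau_je^{-u^\top A_ju}-\tau_0,\qquad A_j=w_jw_j^\top-w_0w_0^\top=O(\rho).
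$$
Expand the exponentials and integrate against $(\zeta\cdot u)^{2k}$. This gives
$$
\rho^k(\zeta\cdot w_0)^k\sum_j\tau_j(\zeta\cdot x_j)^k=O(\|E\|+\rho^{k+1}).
$$
Hence $\int(\zeta\cdot x)^kd\mu=0$ when $\zeta\cdot w_0\ne0$, and by continuity for every null vector $\zeta$. These powers span the homogeneous harmonic polynomials of degree $k$. So $\mu$ is a rule of degree $\beta$, which contradicts Lemma 3 in every case of the theorem. This proves (15), and $\rho\ge c\theta$ gives the lower bounds.

**Upper bounds.** For $\beta=2$, use the fibers $(\tau_0/2,\,w_0\pm\delta e)$ with $e\perp w_0$.

For the other cases, recall that the regular tetrahedron, octahedron and icosahedron are spherical designs of strengths $t=2,3,5$. Place one vertex on the axis of $w_0$. Below, "invariant" refers to the symmetries of the polyhedron that fix this vertex.

Let $\mathcal P_\delta$ be the space of polynomials $q$ of degree at most $t$ for which $\Delta q-\delta^2V(w_0+\delta x)q$ has no terms of degree at most $t-2$. By (2), it contains the Taylor polynomial of degree $t$ of $\varphi_u(w_0+\delta x)$. The Laplacian remains onto when restricted to invariant polynomials. So the invariant part of $\mathcal P_\delta$ has a basis that is smooth in $\delta$ near zero.

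We seek an invariant perturbation of the vertices $x_j$, and of the equal weights $c_j$, such that
$$
\sum_jc_jq(x_j)=q(0)\qquad(q\in\mathcal P_\delta).\tag{16}
$$
By averaging, it is enough to check invariant $q$. The unperturbed polyhedron solves (16) at $\delta=0$.

The implicit function theorem applies unless some nonzero invariant harmonic polynomial $h$ of degree at most $t$ annihilates every invariant variation. The variation $(h(x_j),\nabla h(x_j))_j$ is itself invariant. Such an $h$ would therefore vanish, together with its gradient, at every vertex. We exclude this in each case.

- *Tetrahedron.* The affine map $\nabla h$ vanishes at four affinely independent points, so $h=0$.
- *Octahedron.* Invariance under quarter turns makes $h$ zonal. Its restriction to the axis has degree at most three and two double zeros, so $h=0$.
- *Icosahedron.* Write $h=h_0+\dots+h_5$ in homogeneous parts. These are zonal, apart from a multiple of $\operatorname{Re}(X+iY)^5$ in $h_5$. Here $X,Y$ are coordinates orthogonal to the axis, with a nonpolar vertex in the plane $Y=0$. The vertices come in antipodal pairs, so the even and odd parts of $h$ each have double zeros there. Euler's identity then gives $2h_0+h_2=0$ and $2h_1+h_3=0$ at the vertices. Multiply these by $h_0$ and $h_1$, respectively, and average over the design. This gives $h_0=h_1=0$, and then every $h_k$ vanishes at the vertices. Evaluation at the pole removes the zonal terms, and evaluation at the nonpolar vertex removes the last term.

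So (16) is solvable for small $\delta$. Define $G$ by (3). Its shares tend to $1/4$, $1/6$ or $1/12$, and one of its directions is off by at least $c\delta$. By (4) and (16), $\sup|E|=O(\delta^{t+1})$. Taking $\delta=C\theta$ finishes the proof. ∎

### S4. Sample size bounds

A Rician variable is the modulus of a bivariate Gaussian. The Kullback–Leibler divergence between the data laws under $G$ and $G_0$ is therefore at most $m\|E\|^2/(2\sigma^2)$. Pinsker's inequality gives $m^*\ge\sigma^2\omega^{-2}$.

For the other direction, let $\Pi_n$ be the projection onto spherical harmonics of degree at most $n$. The variable $S_i^2-2\sigma^2$ has conditional mean $\bar S_G^2(u_i)$ and bounded conditional second moment. Its empirical harmonic coefficients thus estimate $\Pi_n\bar S_G^2$ with mean squared error at most $Cn^2/m$.

Put $T=\bar S_G^2-\bar S_{G_0}^2$. Since $\bar S_{G_0}\ge c$, we have $\|T\|\ge c\|E\|$. Expanding the exponentials in (1) gives $\|T-\Pi_nT\|\le C2^{-n}$. With $n=\lceil C\log(2/\omega)\rceil$, it follows that $\|\Pi_nT\|\ge c\omega$ on $\mathcal A(\theta,p)$.

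Reject $G_0$ when the estimate is farther than $c\omega/2$ from $\Pi_n\bar S_{G_0}^2$. Chebyshev's inequality gives
$$
m^*\le C\omega^{-2}\log^2(2/\omega).
$$
With Theorem 1, this proves Corollary 1. Both bounds hold in the same way for $m_J^*$ and $\omega_J$.

It remains to remove the logarithm in the cases of Theorem 2. Taylor expansion about $w_0$ writes $E$ as $e^{-(u\cdot w_0)^2}$ times a polynomial of degree at most $2\beta-2$, plus a remainder of $C^1$ norm $O(\rho^\beta)$. Equivalence of norms in finite dimension, together with (15), gives $\|E\|_{C^1}\le C\|E\|$. Hence $\|\nabla T\|\le C\|T\|$, and a fixed $n$ already gives $\|\Pi_nT\|\ge\|T\|/2$. The same test then succeeds with $O(\theta^{-2\beta})$ measurements. ∎
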